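# Approximating the Unit Demand Vehicle Routing Problem up to a Constant Multiple of its Local Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the capacitated vehicle routing problem pays for the edges at the depot and for the edges between customers. We call the second part its local cost. For metric instances with unit demands and a prescribed number of vehicles, we give a randomized polynomial algorithm whose additive error is at most a constant times the local cost of an optimal solution, wherever the depot lies. The main step is a randomized constant factor approximation for a forest problem. It contains the generalized point-to-point connection problem, for which the best ratio known to us was logarithmic. We also show that the capacity and multistar inequalities can underestimate the local cost by a factor $\Omega(\sqrt n)$, and that an error bound proportional to the excess of the optimum over the radial bound is NP-hard to achieve.

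## 1 Introduction

The difficulty of the capacitated vehicle routing problem (CVRP) depends on the position of the depot. Blasum and Hochstättler [BH02] solve three instances which differ in nothing else. Their Branch and Cut code needs one node when the depot is central, and 463 and 827 nodes when it lies at the border.

A remote depot also deprives the usual approximation guarantees of their meaning. For a fixed number of vehicles, the ratio of any feasible solution to the optimum tends to one as the depot recedes. What remains to be decided is which customers share a vehicle. It is therefore natural to measure the error against the *local cost* $\ell(x)$, the length of those edges of a solution $x$ which avoid the depot.

**Theorem 1.1.** *There are a constant $\beta$ and a randomized polynomial algorithm with the following property. Given a feasible metric CVRP instance with $n$ unit demand customers, any capacity and exactly $k$ vehicles, it returns with probability at least $1-2^{-n}$ a solution $y$ such that*
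$$c^Ty\le c^Tx+\beta\,\ell(x)\qquad\text{for every solution }x.$$

For general unsplittable demands no such statement can be expected, since feasibility is then a bin packing problem.

Tour partitioning goes back to Haimovich and Rinnooy Kan [HR85] and Altinkemer and Gavish [AG90]. Its error bound is the length of a traveling salesman tour, which can exceed $\ell(x)$ by an arbitrary factor. Better ratios for the total cost can be found in [BTV23, ZX26]. Theorem 1.1 is of a different kind and does not improve these ratios. The case of full vehicles and a depot equidistant from all customers is the exact path partitioning problem, approximated by Goemans and Williamson [GW95].

If there is spare capacity, one must also decide where to leave it unused. This leads to the *generalized point-to-point connection problem*: given a graph with edge costs and integer vertex charges, find a cheapest edge set all of whose components have nonnegative charge. It contains the Steiner forest problem and the problem of a cheapest tree on a prescribed number of vertices, both of which have constant factor approximations [GW95, BRV99]. For the general problem the best ratio known to us is $O(\log n)$, with better ratios in special cases [HKKN16, FSS25]. We obtain a constant ratio by a randomized algorithm (Corollary 3.7).

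Several of our tools are borrowed. We grow and contract regions in the spirit of [GW95, BHM11], and route crossings of random boundaries through portals as in [Aro98]. We round with the arborescence packings of [BFJ95, PS15], and combine two Lagrangian solutions as in [JV01]. The new ingredient is a hierarchy of budgets which may be spent again. A region can revise all purchases of the regions inside it, and a linear program ensures that no factor is lost from one level to the next.

In Section 3 we treat the forest problem, and in Section 4 we derive Theorem 1.1 from it. Section 5 contains the two negative results. Our constants are large, and we make no claim about practical performance.

## 2 Basic Definitions

An instance of the *metric unit demand CVRP* consists of

1. a set $V_0$ of $n$ customers and a depot $v_0$,
2. a capacity $C\in\mathbb N_+$ and an integer $k$ with $n/C\le k\le n$,
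3. positive integer distances $c$ on $V_0\cup\{v_0\}$ which are symmetric and satisfy the triangle inequality.

A *$k$–tour* is a family of $k$ nonempty tours through the depot which partition $V_0$ and have at most $C$ customers each. We identify it with its edge vector $x$. As in [BH02], $\gamma(S)$ and $\delta(S)$ denote the edges inside and leaving $S$, and $(S:S')$ denotes the edges between two sets. We write $x(S)$ for $\sum_{s\in S}x_s$. Thus $\ell(x)=\sum_{e\in\gamma(V_0)}c_ex_e$.

An instance of the *Vehicle Saving Problem (VSP)* consists of a set $U$ with a metric $c$ as above, rational weights $b_v\in[0,1)$, and an integer $m$ with $1\le m\le b(U)$. We look for a cheapest $F\subseteq\gamma(U)$ with
$$\sigma(F):=\sum_{K\text{ component of }(U,F)}\lfloor b(K)\rfloor\ \ge\ m .$$
One may think of $b_v$ as the free space in a vehicle sent to $v$. A component which pools its free space saves $\lfloor b(K)\rfloor$ vehicles.

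We need the following theorem of Bang-Jensen, Frank and Jackson, in the algorithmic form of Post and Swamy.

**Theorem 2.1** ([BFJ95, PS15]). *Consider a digraph with root $h$ and rational capacities, in which every other node has incoming capacity at least its outgoing capacity. In polynomial time one can find a probability distribution on arborescences rooted at $h$ with two properties. Each arc is used with probability at most its capacity. Each node $v$ is reached with probability at least $\min\{1,\lambda_v\}$, where $\lambda_v$ is the maximum value of an $h$–$v$ flow.*

## 3 The Vehicle Saving Problem

**Theorem 3.1.** *There is a randomized polynomial algorithm for the VSP which always returns a feasible solution and has expected cost at most $60000$ times the optimum.*

In this section $n=|U|$. After doubling $c$ we may assume that all distances are at least 2.

### 3.1 LP Formulation

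The algorithm works in phases $i=0,1,\dots$ with *scales* $t_i=2^i$, and builds a hierarchy of subsets of $U$ called *zones*. Vertices and zones are called *objects*. The objects which have no parent yet are *maximal*, and they always partition $U$. A new zone $Z$ is a union of maximal objects, which become its *children* $O(Z)$. A zone is distinguished from its child even if they are equal as sets.

A zone $Z$ of phase $i$ has the scale $t_Z=t_i$ and a *quota* $\nu_Z\in\mathbb N_+$, the number of vehicles it has to save. It also has a *hub* $h_Z$, an auxiliary node joined to each vertex of $Z$ by an edge of length $t_Z$. For a vertex we put $h_v=v$ and $t_v=0$.

Let $\hat G$ be the complete graph on $U$ together with all hubs and their edges, and let $\hat c$ be its length function. The subgraph $\hat G_Z$ contains, of the hubs, only $h_Z$ and those of earlier phases. In $\hat G_Z$ the distance from $h_Z$ to $h_o$, $o\in O(Z)$, is less than $2t_Z$.

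A zone collects weight from its children, consumes $\nu_Z$ of it, and may *export* the rest to its parent. Its *budget* is $8t_Z\nu_Z$. The largest possible exports are
$$\operatorname{cap}(v)=b_v,\qquad \operatorname{cap}(Z)=\sum_{o\in O(Z)}\operatorname{cap}(o)-\nu_Z .$$
We define recursively the cost $\psi_o(e)$ of an export $e\in[0,\operatorname{cap}(o)]$, net of budgets. For vertices $\psi_v\equiv0$. For a zone let
$$\varphi_Z(s)=\min\Big\{\hat c^Tx+\sum_{o\in O(Z)}z_o\psi_o(e_o)\ :\ \sum_{o\in O(Z)}z_oe_o\ge s\Big\},\tag{1}$$
$$\psi_Z(e)=\varphi_Z(\nu_Z+e)-8t_Z\nu_Z .\tag{2}$$
The minimum is over $z_o\in[0,1]$, $e_o\in[0,\operatorname{cap}(o)]$ and capacities $x\ge0$ on $\hat G_Z$ which admit, for each child $o$ separately, a flow of value $z_o$ from $h_Z$ to $h_o$. It is $+\infty$ if there is no solution.

To see that (1) is a linear program, substitute $w_o=z_oe_o$, multiply the program of each child zone by its variable $z_o$, and continue downwards. With $Y$ ranging over $Z$ and the zones below it, and $z_Z=1$, we obtain
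$$
\begin{array}{rll}
\min & \sum_Y\hat c^Tx^Y-8\sum_{Y\ne Z}t_Y\nu_Yz_Y\\[2pt]
\text{s.t.} & x^Y\text{ admits an }h_Y\text{–}h_o\text{ flow of value }z_o\text{ in }\hat G_Y & o\in O(Y)\\
& z_o\le z_Y & o\in O(Y)\\
& w_v\le b_vz_v & v\in Z\\
& w(O(Y))\ge\nu_Yz_Y+w_Y & Y\neq Z\\
& w(O(Z))\ge s,\qquad x,z,w\ge0 .
\end{array}
$$
Its size is polynomial in the input size and the number of phases. Since $s$ occurs only on the right hand side, $\varphi_Z$ is convex, nondecreasing and piecewise linear. Moreover $\varphi_Z(0)\le0$.

We say that $Z$ *supports* $s$ if $\varphi_Z(s)\le8t_Zs$. By convexity it then supports all smaller nonnegative values. Every zone will support its quota, so that
$$\operatorname{cap}(o)\ge 0\quad\text{and}\quad\psi_o(0)\le0\qquad\text{for all objects }o.\tag{3}$$
The function $\varphi_Z$ does not depend on $\nu_Z$. Hence it is also defined for any union of maximal objects which we try out as a zone of the current phase.

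### 3.2 The algorithm

We maintain a partition $\mathcal P_i$ of $U$ into *classes*, such that each object of a phase before $i$ lies within one class. Initially all classes are singletons. Let $\operatorname{dist}_i$ be the shortest path distance after contracting the classes of $\mathcal P_i$. Balls in phase $i$ refer to this distance. Phase $i$, with $t=t_i$, has four steps.

1. Call $v\in U$ *good* if the ball of radius $t$ around $v$ supports 1. Greedily choose a maximal set $A$ of good vertices, the *anchors*, with pairwise distances greater than $2t$. Stop choosing early if $|A|$ plus the earlier quotas reaches $m$.
2. Link two anchors if their balls of radius $4t$ intersect. For each connected component of anchors, the union of these balls is a *cluster*. The clusters and the classes outside them form $\mathcal P_{i+1}$.
3. Draw $R$ uniformly from $\{2t,\dots,3t-1\}$. In each cluster, the vertices within distance $R$ of an anchor form a new zone $Z$. Put $\nu_Z=|A\cap Z|$.
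4. While the sum of all quotas is below $m$ and some new zone $Z$ supports $\nu_Z+1$, increase $\nu_Z$ by one.

The algorithm ends when the quotas add up to $m$.

The initial quota in Step 3 is supported. Indeed, the balls of radius $t$ around the anchors of $Z$ are disjoint subsets of $Z$, so we can add their solutions of (1) and identify their hubs with $h_Z$. Phase 0 creates no zone, because its balls of radius $t_0$ are single vertices.

Call a phase *complete* if the sum of the quotas is still below $m$ at its end. A complete phase has two properties:

* **(P1)** No vertex outside the new zones is good.
* **(P2)** No new zone $Z$ supports $\nu_Z+1$.

The first holds because every good vertex lies within distance $2t$ of an anchor.

Let $T=\sum_Zt_Z\nu_Z$, summed over all zones. We first construct a solution of cost $O(T)$, and then compare $T$ with the optimum.

### 3.3 Construction of the solution

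An *implementation* of an object $o$ with export $e$ consists of an edge set $\hat F$ of $\hat G$ and exports $e_p\in[0,\operatorname{cap}(p)]$ for $o$ and all objects $p$ below it, where $e_o=e$. For each zone $Y$ among these objects we require
$$\nu_Y+e_Y\le\sum_{p\in O(Y)}e_p,\tag{4}$$
and that $\hat F$ connects $h_Y$ to $h_p$ for each child $p$ with $e_p>0$. Let $T(o)$ be the part of $T$ due to $o$ and the zones below it.

To control encoding lengths we keep the exports on a grid. The slopes of the functions $\psi_o$ are coordinates of basic dual solutions, so they have polynomial encoding length. Hence there is a common denominator $\Delta$ of the $b_v$, of polynomial length, such that raising an export by at most $1/\Delta$ raises $\psi_o$ by at most $1/(12n)$. All values $\operatorname{cap}(o)$ are multiples of $1/\Delta$.

**Lemma 3.2.** *For every multiple $e\in[0,\operatorname{cap}(o)]$ of $1/\Delta$, an implementation with $\hat c(\hat F)\le12\psi_o(e)+102\,T(o)$ can be found in polynomial time.*

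*Proof.* For vertices there is nothing to do. For a zone $Z$ put $t=t_Z$ and $s=\nu_Z+e$, and take an optimal solution $x,z,(e_o)$ of (1). Let $g_o=\psi_o(e_o)-\psi_o(0)\ge0$. By (3),
$$\hat c^Tx+\sum_oz_og_o+\sum_o\psi_o(0)\le\varphi_Z(s).\tag{5}$$
We construct $y\in[0,1]^{O(Z)}$ with $\sum_oy_oe_o\ge s$, and an edge set $J$ which connects $h_Z$ to all $h_o$ with $y_o>0$, such that
$$\hat c(J)+12\sum_oy_og_o\le12\Big(\hat c^Tx+\sum_oz_og_o\Big)+5t.\tag{6}$$

Give both orientations of each edge its capacity under $x$ and apply Theorem 2.1. This yields a random tree $D\ni h_Z$ of expected length at most $2\hat c^Tx$, which contains $h_o$ with some probability $\pi_o\ge z_o$. Put $y^D_o=z_o/\pi_o$ if $h_o\in D$, and $y_o^D=0$ otherwise. The mean of $\sum_oy^D_oe_o$ is at least $s$. The mean of $6\hat c(D)+12\sum_oy^D_og_o$ is at most $12(\hat c^Tx+\sum_oz_og_o)$. Passing to a basic solution, we retain both properties with only two trees $D_1,D_2$, of probabilities $\mu\ge\frac12$ and $1-\mu$.

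Put $D_1$ into $J$, at cost $\hat c(D_1)\le6\mu\hat c(D_1)$. For $h_o\in D_1$ let $y_o=\mu y^{D_1}_o+(1-\mu)y^{D_2}_o$.

Cut a closed walk around $D_2$ into at most $2\hat c(D_2)/t+1$ stretches of length at most $t$ which cover its nodes. Assign each child with $h_o\in D_2\setminus D_1$ to one stretch containing $h_o$, and discard the stretches without children. Buying a stretch and joining it to $h_Z$ costs at most $3t$.

Regard stretch $j$ as a divisible item with price $3t+12\sum_{o\in j}y_o^{D_2}g_o$ and yield $\sum_{o\in j}y_o^{D_2}e_o$. Taking the fraction $1-\mu$ of every item provides the yield still required. A cheapest fractional choice $(\xi_j)$ with this yield can be taken to have at most one fractional entry. Buy all stretches with $\xi_j>0$, and let $y_o=\xi_jy_o^{D_2}$ for $o\in j$. The remaining children get $y_o=0$. The edges bought here cost, together with the terms $12y_og_o$ of the assigned children, at most
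$$(1-\mu)\Big(6\hat c(D_2)+3t+12\sum_{h_o\in D_2\setminus D_1}y_o^{D_2}g_o\Big)+3t .$$
This proves (6).

Now implement each child recursively, with the export $y_oe_o$ rounded up to the grid. By convexity, $\psi_o$ takes a value at most $\psi_o(0)+y_og_o+1/(12n)$ there. By (5), (6) and (2) the total length is at most
$$12\varphi_Z(s)+6t+102\sum_oT(o)=12\psi_Z(e)+96t\nu_Z+6t+102\sum_oT(o).$$
Since $\nu_Z\ge1$, the claim follows. □

The hub edges are not available in the VSP, and a zone may have a true diameter much larger than its scale. Nevertheless, all hubs together can be removed at a constant factor.

**Lemma 3.3.** *For every edge set $\hat F$ of $\hat G$ one can find $F\subseteq\gamma(U)$ with $c(F)\le8\hat c(\hat F)+8T$, such that vertices of $U$ connected by $\hat F$ are connected by $F$.*

*Proof.* Keep the edges of $\hat F\cap\gamma(U)$. We go through the phases from the last to the first and place *marks* on vertices, counted with multiplicity. On reaching phase $i$, we mark the end in $U$ of every edge of $\hat F$ at a hub of this phase. Our task is then to connect all marks which lie in a common class of $\mathcal P_{i+1}$. This replaces those hubs, as every zone lies in one cluster.

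Define the *surplus* as the sum of $\max\{0,q-2\}$ over the classes, where $q$ is the number of marks in the class.

Consider a cluster of phase $i$ with $a$ anchors and $q$ marks, not all in one class of $\mathcal P_i$. Contract the classes of $\mathcal P_i$. Within the cluster, each mark can be joined to an anchor at cost at most $4t_i$, and the anchors can be joined to each other at cost at most $8t_i(a-1)$. Buy a minimal tree in this union which connects the marked classes. It costs at most
$$4t_i(q-2)+8t_ia .$$
Mark both ends of each of its edges. It now suffices to connect the marks within each class of $\mathcal P_i$.

If the tree has $r$ nodes, they carry $q+2(r-1)$ marks. Each node carries at least two, since every leaf had a mark before. Their total surplus is thus $q-2$. So passing from $\mathcal P_{i+1}$ to $\mathcal P_i$ does not change the surplus, and the surplus in phase $i$ is at most the number of hub edges of $\hat F$ from phases $j\ge i$.

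Such an edge is therefore charged at most $\sum_{i\le j}4t_i<8t_j$. The terms $8t_ia$ sum to at most $8T$. As $\mathcal P_0$ consists of singletons, nothing is left to connect at the end. □

**Corollary 3.4.** *A feasible solution of cost at most $824\,T$ can be computed from the zones.*

*Proof.* Implement every maximal object with export 0. By (3) and Lemma 3.2, the union $\hat F$ has length at most $102\,T$. Sum (4) over the zones whose hubs lie in one component of $\hat F$. Every positive export on the right hand side comes from the same component. Hence the quotas of these zones sum to at most the weight of the vertices in the component. The quotas are integers with total $m$, so Lemma 3.3 yields $F$ with $\sigma(F)\ge m$. □

### 3.4 Comparison with the optimum

Fix an optimal forest $F^*$, and choose $0\le u\le b$ with $u(K)=\lfloor b(K)\rfloor$ on each of its components. Let $i^*\ge1$ be such that all phases before $i^*$ are complete. In this subsection we consider only the zones of these phases, and add $U$ as a *root zone* of phase $i^*$. Put
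$$\Xi=\sum_Zt_Z\,|F^*\cap\delta(Z)| .$$

We distribute $F^*$ over the hierarchy. For each zone $Z$ define a multigraph $H_Z$ on $O(Z)\cup\{h_Z\}$:

* An edge $vw\in F^*$ between different children $o,p$ gives an edge $op$ of length $t_o+c_{vw}+t_p$.
* An edge of $F^*$ from a child $o$ to $U\setminus Z$ gives an edge $oh_Z$ of length $t_o+t_Z$.

Each of these edges corresponds to a walk of the same length in $\hat G_Z$ between the respective hubs. Write $|H|$ for the total length of a graph $H$. A zone crossed by an edge of $F^*$ contributes its scale twice, once as a parent and once as a child. Hence
$$\sum_Z|H_Z|=c(F^*)+2\Xi .\tag{7}$$

Next we define exports $e^*$ from the bottom up, starting with $e^*(v)=u_v$. A component $X$ of $H_Z$ is *kept* if it contains $h_Z$ or if $e^*(X)\ge1$. Otherwise it is *dropped*. Let $s_Z$ be the sum of $e^*$ over the children in kept components. For $Z$ other than the root let
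$$e^*(Z)=\max\{0,s_Z-\nu_Z\}.$$
By induction, $e^*(o)\le\operatorname{cap}(o)$.

The *deficit* $\operatorname{def}(o)$ is $u(o)$ minus the quotas of $o$ and of the zones below it. We have
$$\operatorname{def}(o)\le e^*(o),\qquad\operatorname{def}(X)\le0\ \text{ for every dropped component }X.\tag{8}$$
To see this by induction, note that no edge of $F^*$ leaves the union of the members of a dropped component $X$. So $\operatorname{def}(X)$ is an integer, and it is at most $e^*(X)<1$. Consequently $\operatorname{def}(Z)\le s_Z-\nu_Z$.

The next lemma is the core of the analysis. It says that weight which is still in transit at a large scale is paid for by $F^*$.

**Lemma 3.5.** $\displaystyle\sum_Zt_Zs_Z\le6\sum_Z|H_Z|$.

*Proof.* Call a child *active* if it lies in a kept component and has $e^*>0$. Let $\Lambda$ and $L$ vanish on vertices, and put
$$\Lambda(Z)=t_Zs_Z+\sum_{o\in O(Z)\text{ active}}\Lambda(o),\qquad L(Z)=|H_Z|+\sum_{o\in O(Z)\text{ active}}L(o).$$
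It suffices to prove $\Lambda(Z)\le6L(Z)$ for all $Z$. The lemma follows by summing over the root and the zones which are not active.

We first show, for all zones $Z$ and objects $o$ other than the root, that
$$\varphi_Z(s_Z)\le L(Z)-\Lambda(Z)+8t_Zs_Z,\tag{9}$$
$$\psi_o(e^*(o))\le L(o)-\Lambda(o)+8t_oe^*(o)\qquad\text{if }e^*(o)>0.\tag{10}$$
Inequality (10) is trivial for vertices, and for a zone it follows from (9) and (2). For (9), buy the kept components of $H_Z$ and join those which miss $h_Z$ to it. There are at most $s_Z$ of the latter. In (1) take $z_o=1$ and $e_o=e^*(o)$ for the active children, and $z_o=0$ for the others. Using (10) for the children and $t_o\le t_Z/2$, the value is at most
$$|H_Z|+2t_Zs_Z+\sum_{o\text{ active}}\big(L(o)-\Lambda(o)\big)+4t_Zs_Z=L(Z)-\Lambda(Z)+7t_Zs_Z .$$

Now we prove $\Lambda(Z)\le6L(Z)$ by induction. Let $Z$ belong to phase $i+1$ and put $t=t_i$. Phase $i$ is complete. Call a child of $Z$ *young* if it is a zone of phase $i$, and *old* otherwise. The old children were maximal at the start of phase $i$ and lie outside its zones. Every edge of $H_Z$ at $h_Z$ or at a young child has length at least $t$.

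We divide the active children of each kept component $X$ into *groups*. If $|X|<t$, they form one group. Otherwise take a closed walk of length at most $2|X|$ through $X$, and group them by the interval $[jt,(j+1)t)$ in which they are first visited. This gives at most $\lceil2|X|/t\rceil\le3|X|/t$ groups. In both cases a nonempty group is either a single young child, or a set of old children connected by a subgraph of length less than $t$ which contains only old children.

For a group $\Gamma$ put $E=e^*(\Gamma)$. We claim that
$$\Lambda(\Gamma)+2tE\le6L(\Gamma)\qquad\text{if }E\ge1.\tag{11}$$

Suppose that $\Gamma$ is a young child $Y$. Then $s_Y\ge\nu_Y+1$, so $Y$ does not support $s_Y$ by (P2). Now (9) gives $\Lambda(Y)<L(Y)$. Since $tE\le ts_Y\le\Lambda(Y)$, we obtain (11).

Suppose that $\Gamma$ consists of old children. Let $B$ be the ball of radius $t$ in phase $i$ around a vertex in one of them. Each old child lies within a class of $\mathcal P_i$, so all members of $\Gamma$ are children of $B$. Their hubs can be connected to $h_B$ in $\hat G_B$ at cost at most $3t$. By (P1), $B$ does not support $E$. With (10) and $t_o\le t/2$ we get
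$$8tE<\varphi_B(E)\le3t+L(\Gamma)-\Lambda(\Gamma)+4tE .$$
Thus $\Lambda(\Gamma)+tE<L(\Gamma)$, and (11) follows again.

A nonempty group with $E<1$ satisfies $\Lambda(\Gamma)+2tE\le6L(\Gamma)+2t$ by the induction hypothesis. Such a group occurs only if $|X|\ge t$. Indeed, a shorter component containing a child misses $h_Z$, and so it is kept only if $e^*(X)\ge1$. The additional terms $2t$ therefore sum to at most $6|H_Z|$. Summing over all groups gives $\Lambda(Z)\le6L(Z)$. □

**Lemma 3.6.** *If $i^*$ is the last phase, then $T\le6c(F^*)+13\,\Xi$. Furthermore $\mathbb E[\Xi]\le5c(F^*)$.*

*Proof.* For $1\le i\le i^*$ let $m_i$ be $m$ minus the quotas of the phases before $i$. Then $m_i$ is at most the total deficit of the set $\mathcal O_i$ of objects which are maximal at the start of phase $i$. Their parents $Z$ belong to phases at least $i$. We bound this deficit component by component in the graphs $H_Z$, using (8).

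The members of $\mathcal O_i$ in kept components of $H_Z$ contribute at most $s_Z$. A dropped component which lies entirely in $\mathcal O_i$ contributes at most 0. Any other dropped component which meets $\mathcal O_i$ contributes less than 1, and contains a zone of phase at least $i$ which is crossed by $F^*$. Hence
$$m_i\le\sum_{Z\text{ of phase}\,\ge i}\big(s_Z+|F^*\cap\delta(Z)|\big).\tag{12}$$
We have $T=t_1m_1+\sum_{i=2}^{i^*}(t_i-t_{i-1})m_i$, and so $T\le\sum_Zt_Zs_Z+\Xi$. Lemma 3.5 and (7) give the first claim.

For the second claim fix $vw\in F^*$. In each phase it leaves at most two zones, so the phases with $t_i<c_{vw}$ contribute less than $4c_{vw}$ to $\Xi$.

Consider the first phase with $t_i\ge c_{vw}$ in which $v$ or $w$ is within distance $3t_i$ of an anchor. This event is determined before $R$ is drawn. Both ends then lie in the same cluster, and its zone separates them with probability at most $c_{vw}/t_i$. Afterwards they lie in one class and are never separated. So the phases with $t_i\ge c_{vw}$ contribute at most $c_{vw}$ in expectation. □

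*Proof of Theorem 3.1.* Let $c_{\max}$ be the largest distance. A zone of scale at least $c_{\max}$ is all of $U$, so always $\Xi\le4nc_{\max}$. If the phases before $i^*$ are complete, the argument for (12) gives $s_U\ge1$ for the root zone. By Lemma 3.5 and (7), $t_{i^*}\le54nc_{\max}$. Thus there are $O(\log(nc_{\max}))$ phases, and the running time is polynomial. By Corollary 3.4 and Lemma 3.6, the expected cost is at most $824\cdot71\,c(F^*)$. □

Put $\alpha=120000$. By Markov's inequality, the best of $r$ runs has ratio at most $\alpha$ with probability at least $1-2^{-r}$.

**Corollary 3.7.** *The generalized point-to-point connection problem in undirected graphs, with nonnegative rational costs and integer charges in binary encoding, has a randomized polynomial constant factor approximation.*

*Proof.* Treat each connected component of the graph separately. Contract the edges of cost zero, scale the costs to integers and pass to the shortest path metric. For charges $q_v$ let $M=1+\sum_v|q_v|$. Put $b_v=q_v/M$ if $q_v\ge0$, and $b_v=1+q_v/M$ otherwise. A set $K$ with $r$ negative vertices has $\lfloor b(K)\rfloor=r$ if $q(K)\ge0$, and $\lfloor b(K)\rfloor=r-1$ otherwise. So the problem is the VSP with $m$ equal to the number of negative vertices. □

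## 4 From Savings to Tours

The amount gained by saving a vehicle depends on where it is saved. Theorem 1.1 does not allow us to lose any fixed fraction of this gain. In this section we call the algorithm of Theorem 3.1 polynomially often. We repeat each call so often that, with probability at least $1-2^{-n}$, all calls achieve the ratio $\alpha$, and we assume this from now on.

### 4.1 Formulation

Put $b_v=1-1/C$, $f_v=2c_{v_0v}$ and $m=n-k$. We may assume $m\ge1$. Note that $|f_v-f_w|\le2c_{vw}$.

A *plan* is a pair $(F,u)$ with $F\subseteq\gamma(V_0)$ and $0\le u\le b$, such that $u(K)$ is an integer for every component $K$ of $(V_0,F)$. Its *size* is $u(V_0)$. The second part of the next lemma is a variant of tour partitioning [HR85, AG90].

**Lemma 4.1.**

*(a) For every $k$–tour $x$ there is a plan $(F,u)$ of size $m$ with $c(F)=\ell(x)$ and $c^Tx\ge f(V_0)-f^Tu$.*

*(b) From a plan $(F,u)$ of size $m$ one can compute a $k$–tour of cost at most $f(V_0)-f^Tu+2c(F)$.*

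*Proof.* (a) Let $F$ consist of the edges of $x$ between customers, and put $u_v=1-1/r$ on a tour with $r$ customers. The length of this tour is at least the maximum of $f$ on it. Hence it is at least the average $\sum_v f_v(1-u_v)$ over the tour.

(b) For each component $K$, double and shortcut a spanning tree to get a cyclic order of $K$. These cycles have total length at most $2c(F)$. In this order, place half-open arcs $[\cdot,\cdot)$ of lengths $1-u_v\in[1/C,1]$ on a circle. Its circumference $|K|-u(K)$ is a positive integer.

Mark points at unit spacing with a uniformly random offset. Start a new tour at each customer whose arc contains a mark, and continue in the cyclic order. This gives $|K|-u(K)$ nonempty tours, hence $k$ in total. The right ends of the arcs of one tour lie in a half-open interval of length 1 and are at least $1/C$ apart. So a tour has at most $C$ customers.

Bound the last edge of each tour by the detour through the first customer of the next one. The tours in $K$ then cost at most the length of the cycle plus the sum of $f_v$ over the marked customers. Since $v$ is marked with probability $1-u_v$, the best offset satisfies the claim. Only polynomially many offsets need to be tried. □

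### 4.2 Relaxing the number of vehicles

We move the size constraint into the objective. For a rational $\eta$ let $p_v=f_v+\eta$.

**Lemma 4.2.** *In polynomial time one can compute a plan $(F,u)$ such that every plan $(F^*,u^*)$, of any size, satisfies*
$$p^Tu-14c(F)\ge p^Tu^*-(32\alpha+20)\,c(F^*).$$

*Proof.* First suppose that all values of $p$ lie in an interval $[a,2a]$ with $a>0$.

Start with $F=\emptyset$ and repeat the following round. Contract the components $K$ of $F$, give them the weights $b(K)-\lfloor b(K)\rfloor$, and use the shortest path metric. For every feasible target $j\ge1$ compute an approximate VSP solution $F_j$. If the maximum of $aj-16c(F_j)$ is positive, add the paths of a maximizer to $F$. Otherwise stop. Each addition increases $\sigma(F)$, so there are at most $n$ rounds. Finally choose any $0\le u\le b$ with $u(K)=\lfloor b(K)\rfloor$ on all components.

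Let $m^*$ be the size of $(F^*,u^*)$, and let $g=\sigma(F\cup F^*)-\sigma(F)$. The quantity $a\sigma(F)-16c(F)$ never decreases. The first and the last round therefore give
$$a\sigma(F)-16c(F)\ge am^*-16\alpha c(F^*),\qquad ag\le16\alpha c(F^*).\tag{13}$$

Put $r=b-u$ and $r^*=b-u^*$. On a component $X$ of $F\cup F^*$, the numbers $r(X)$ and $r^*(X)$ have the same fractional part $\rho$. Hence
$$\sum_{v\in X}p_v(r^*_v-r_v)\ge a\lfloor r^*(X)\rfloor-2a\lfloor r(X)\rfloor-\rho\big(\max_Xp-\min_Xp\big).$$
The numbers $\lfloor r(X)\rfloor$ sum to $g$, and the numbers $\lfloor r^*(X)\rfloor$ sum to $g+\sigma(F)-m^*$. The ranges of $p$ sum to at most $2c(F)+2c(F^*)$. So
$$p^Tu-p^Tu^*\ge a(\sigma(F)-m^*)-ag-2c(F)-2c(F^*).$$
With (13), this proves the claim in the special case, with the constant $32\alpha+2$.

In general, divide the customers with $p_v>0$ into the *bands* $2^{j+\theta}\le p_v<2^{j+1+\theta}$, $j\in\mathbb Z$, for some $\theta\in[0,1)$. Treat each band separately as above, and put $u_v=0$ for all other customers. There are at most $n+1$ different divisions. We try all and keep the plan with the largest value of $p^Tu-14c(F)$.

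It remains to split $(F^*,u^*)$ into plans for the bands. Delete all edges which do not lie inside a band, and put $u_v^*=0$ where $p_v\le0$. Then lower $u^*$ on each remaining component until its sum is an integer. A loss occurs only in components which contain an end $v$ of a deleted edge with $p_v>0$, and it is at most $2p_v$.

Let $\theta$ be uniformly random, and consider $vw\in F^*$ with $p_v\ge p_w$ and $p_v>0$.

* If $p_w\le p_v/2$, the edge causes a loss of at most $3p_v\le6(p_v-p_w)$.
* Otherwise it causes a loss of at most $6p_w$, with probability $\log_2(p_v/p_w)\le(p_v-p_w)/(p_w\ln2)$.

In both cases the expected loss is at most $9(p_v-p_w)\le18c_{vw}$. So some division loses at most $18c(F^*)$. □

### 4.3 Combination of plans

**Lemma 4.3.** *Let $(F_1,u_1)$ and $(F_2,u_2)$ be plans of sizes $m_1\ne m_2$, and let $m=(1-\lambda)m_1+\lambda m_2$ with $\lambda\in[0,1]$. Put*
$$\bar u=(1-\lambda)u_1+\lambda u_2,\qquad\bar c=(1-\lambda)c(F_1)+\lambda c(F_2).$$
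*Then one can compute a plan $(F,u)$ of size $m$ with $f^Tu-2c(F)\ge f^T\bar u-14\bar c$.*

*Proof.* By symmetry let $\lambda\le\frac12$. With $s=c(F_1)+c(F_2)$ we have $\lambda s\le\bar c$ and $c(F_1)\le2\bar c$.

Let $w^+$ and $w^-$ be the positive and negative parts of $u_2-u_1$. On each component $X$ of $F_1\cup F_2$, the numbers $w^+(X)$ and $w^-(X)$ have the same fractional part. Remove this amount from both. Altogether this changes $f^T(w^+-w^-)$ by at most $2s$.

Double and shortcut to obtain a Hamiltonian path of each $X$. Along these paths, cut $w^+$ and $-w^-$ into consecutive *pieces*, which are vectors with sum $+1$ and $-1$ respectively. With each piece associate the shortest subpath which contains its support. These subpaths have total length at most $4s$.

Single out $|m_2-m_1|$ pieces of the more frequent sign. All other pieces form one block with sum zero. Choose a uniformly random set of $|m-m_1|$ of the singled out pieces, and choose the block with probability $\lambda$. Add the chosen pieces to $u_1$ and their subpaths to $F_1$.

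The resulting vector $u$ lies between $u_1$ and $u_2$ in each coordinate, and its sum on each component is an integer. So we have a plan of size $m$. Every piece is chosen with probability $\lambda$. Counting the subpaths with multiplicity, the expectation of $f^Tu-2c(F)$ is at least
$$f^T\bar u-2\lambda s-2\big(c(F_1)+4\lambda s\big)\ge f^T\bar u-14\bar c .$$
This estimate is additive over the pieces, so a choice at least as good as the average is found by sorting. □

*Proof of Theorem 1.1.* Put $\beta'=32\alpha+20$. Let $x$ be any $k$–tour and let $(F^*,u^*)$ be its plan from Lemma 4.1(a). The plan which Lemma 4.2 returns for $\eta$ satisfies
$$f^Tu+\eta\,(u(V_0)-m)-14c(F)\ge f^Tu^*-\beta'\ell(x).\tag{14}$$
For $\eta=-\max_vf_v$ its size is 0. For $\eta>f(V_0)+\beta'nc_{\max}$, inequality (14) forces its size to be at least $m$. By bisection we find $\eta_1<\eta_2\le\eta_1+1/n$ whose plans have sizes $m_1<m\le m_2$. This search does not depend on $x$ and needs no monotonicity.

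Take $\lambda$ as in Lemma 4.3, and combine the two inequalities (14) with weights $1-\lambda$ and $\lambda$. The terms with $\eta$ add up to
$$\lambda(m_2-m)(\eta_2-\eta_1)\le1\le\ell(x).$$
Lemma 4.3 thus yields a plan of size $m$ with $f^Tu-2c(F)\ge f^Tu^*-(\beta'+1)\ell(x)$. By Lemma 4.1, its $k$–tour costs at most $c^Tx+(\beta'+1)\ell(x)$. □

Choosing a depot equidistant from all customers, we obtain a special case which is of interest by itself.

**Corollary 4.4.** *There is a randomized polynomial constant factor approximation for partitioning a finite metric space into exactly $k$ paths with at most $C$ vertices each and of minimum total length.*

## 5 Limitations

### 5.1 Capacity and multistar inequalities

One might hope to prove Theorem 1.1 by rounding the relaxations studied in [BH02]. For unit demands they consist of the degree equations, the bounds on the variables, and the capacity and multistar inequalities
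$$x(\delta(S))\ge2\Big\lceil\frac{|S|}{C}\Big\rceil,\qquad x(\delta(S))\ge\frac2C\big(|S|+x(S:V_0\setminus S)\big)\qquad\forall S\subseteq V_0 .\tag{15}$$
However, they can miss almost all of the local cost.

**Theorem 5.1.** *There are metric unit demand instances with an equidistant depot on which a point $\bar x$ satisfies all these constraints, while $\ell(x)=\Omega(\sqrt n)\,\ell(\bar x)$ for every $k$–tour $x$.*

*Proof.* Let $C\ge4$ be even and $k=3C$. Take $k$ *ordinary* sites with $C-1$ customers each and one *special* site with $C$ customers, so that $n<3C^2$. Customers have distance 1 within a site and distance $n$ between sites. The depot has the same distance, at least $n$, from all of them.

The edges of a $k$–tour define a graph on the sites. If it had fewer than $C-1$ edges, each component would have fewer than $C$ sites and would need one vehicle per site. This would require $k+1$ vehicles. Hence $\ell(x)\ge(C-1)n$.

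Now give each ordinary site its own tour. Split the special site into two random halves, and append them to two different random tours, ignoring the capacity. Let $\bar x$ be the expected edge vector. It satisfies the degree equations and the bounds, and $\ell(\bar x)\le3n$.

Let $S\neq\emptyset$ meet $j$ ordinary sites and contain $s$ special customers. Then $S$ always meets at least $\max\{1,j\}$ tours. This proves the capacity inequality if $j=0$ or $s\le j$. Otherwise $1\le j<s\le C$ and $|S|\le(j+1)C$. In this case $S$ meets both halves with probability at least $\frac12$. Independently of the splitting, each half avoids the $j$ tours with probability at least $\frac23$. So $S$ meets at least $j+1$ tours in expectation, as required.

For the multistar inequality, consider a tour with $q$ customers which meets $S$ in $r\ge1$ maximal subpaths. It contributes $2r$ to the left hand side and at most $\frac2C(q+r-1)$ to the right hand side. Its slack is thus at least $2(1-q/C)$. If $S$ meets the ordinary site of the tour, the expected slack is nonnegative, since $\mathbb E[q]=C-\frac23$. If not, apply the same count to the appended half and its one neighbor, with $q=C/2+1\le C$. □

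### 5.2 The radial bound

Another candidate for measuring the error is the excess of the optimum $\mathrm{OPT}$ over the radial bound $\mathrm{Rad}=\frac2C\sum_vc_{v_0v}$ of [HR85]. It cannot take the place of the local cost.

**Theorem 5.2.** *Let $\varepsilon>0$. Unless P = NP, no polynomial algorithm for the metric unit demand CVRP always finds a $k$–tour of cost at most $\mathrm{OPT}+n^{1-\varepsilon}(\mathrm{OPT}-\mathrm{Rad})$.*

*Proof.* It is strongly NP-complete to decide whether integers $a_1,\dots,a_{3q}\ge2$ with sum $qB$ can be divided into $q$ groups of sum $B$ [GJ79]. Put $N=qB+3q$, $C=N^r$ for a constant $r\ge2$, and $k=3q$. Create

* $q$ *large low* sites with $B$ customers each,
* $3q$ *small low* sites with one customer each,
* for each $j$ a *high* site with $C-a_j-1$ customers.

Then $n=kC$, so all tours are full. Join every low site to the depot and to every high site by an edge of length $M=nC$, and use shortest path distances. Customers in one site have distance 1. We get $\mathrm{Rad}=4kM-2nN$.

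Suppose that the division exists. Serve high site $j$ together with one small site and $a_j$ customers of the large site of its group. This shows $\mathrm{OPT}\le4kM+n$, and so $\mathrm{OPT}-\mathrm{Rad}\le n(2N+1)$.

Conversely, consider a $k$–tour of cost below $(4k+2)M$. Every tour contains a high customer, since $C>N$. Its length between sites and depot is an even multiple of $M$ and at least $4M$, hence exactly $4M$. So it visits one high site and at most two low sites. As there are $k$ high sites, each is served by one tour.

The tour of high site $j$ takes $a_j+1\ge3$ low customers and must visit a large site. Since there are $k$ small sites, each tour also visits exactly one of them. It therefore takes $a_j$ customers from a single large site, and the division exists.

For $r$ sufficiently large in terms of $\varepsilon$ we have $n+n^{1-\varepsilon}n(2N+1)<2M$. The algorithm would then decide whether the division exists. □
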